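# Lower Bounds and Square-Summable Errors for Outer Approximation Methods with Split Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the outer approximation methods of Cegielski, Gibali, Reich and Zalas can solve a strongly monotone, $L$-Lipschitz variational inequality over $S=C\cap A^{-1}(Q)$. Suppose first that the half-spaces are built from metric projections and that a linear error bound holds. We prove that the simultaneous variant, with relaxation $1/2$ and suitable harmonic step sizes, has square-summable errors. Conversely, given $\varepsilon\in(0,1/2]$ and a nonincreasing square-summable sequence $\{r_k\}$, we construct a problem in $\mathbb R^3$ with $\operatorname{int}S\ne\emptyset$ on which the $k$-th error is at least $r_k$ for every $k$. This holds for all step sizes in $[0,1/L]$ and all relaxations in $[\varepsilon,2-\varepsilon]$ (alternating variant) or $[\varepsilon,1-\varepsilon]$ (product and simultaneous variants), even when they are chosen with full knowledge of the problem. For the same parameter ranges, the exact worst-case rate under a Hölder error bound of order $p>1$ is $k^{-1/(4p-2)}$. For general cutters and step sizes in $[0,1/L]$, we find the exact worst-case rate for every modulus of regularity $\omega$ with $\omega(t)/t$ nondecreasing, allowing all relaxations in $[\varepsilon,2-\varepsilon]$.

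**Keywords:** Error bound, Landweber transform, lower bound, outer approximation method, variational inequality.

**AMS Subject Classification:** 47H09, 47J20, 47J25, 65K15.

## 1 Introduction

Let $A\colon\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator between real Hilbert spaces. Let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be closed and convex, with $S:=C\cap A^{-1}(Q)\neq\emptyset$. Given an $L$-Lipschitz continuous and $\mu$-strongly monotone operator $F\colon\mathcal H_1\to\mathcal H_1$, we denote by $u^*$ the unique point of $S$ such that
$$\langle Fu^*,z-u^*\rangle\ge0\qquad\text{for all }z\in S.\tag{1.1}$$

The *outer approximation method* approaches $u^*$ without projecting onto $S$. It uses cutters $T_k$ with $S\subseteq\operatorname{Fix}T_k$, step sizes $\lambda_k\ge 0$ and relaxations $\alpha_k$, and sets
$$w_k:=u_k-\lambda_kFu_k,\qquad u_{k+1}:=w_k+\alpha_k(P_{H_k}w_k-w_k),\tag{1.2}$$
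where
$$H_k:=\{z\in\mathcal H_1:\langle u_k-T_ku_k,z-T_ku_k\rangle\le0\}.$$
The idea is due to Fukushima [9], and the formulation with cutters in Hilbert space was studied by Gibali, Reich and Zalas [10].

Cegielski, Gibali, Reich and Zalas [7] adapted the method to the split structure of $S$. With metric projections as building blocks, their construction uses the *extrapolated Landweber operator*
$$\mathcal L_\sigma u:=u+\frac{\sigma(u)}{\|A\|^2}A^*(P_QAu-Au),\qquad 1\le\sigma(u)\le\tau(u):=\frac{\|A\|^2\|P_QAu-Au\|^2}{\|A^*(P_QAu-Au)\|^2},$$
where $\tau(u):=1$ if $Au\in Q$. It takes $T_k:=\operatorname{Id}+\vartheta_k(W_k-\operatorname{Id})$ in one of three variants:

- (i) *product:* $W_k:=P_C\mathcal L_{\sigma_k}$ and $\vartheta_k\in[\frac12,\frac34]$;
- (ii) *simultaneous:* $W_k:=\eta_kP_C+(1-\eta_k)\mathcal L_{\sigma_k}$, where $0<\eta\le\eta_k\le1-\eta$, and $\vartheta_k\in[\frac12,1]$;
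- (iii) *alternating:* $W_{2k}:=P_C$, $W_{2k+1}:=\mathcal L_{\sigma_k}$ and $\vartheta_k\in[\frac12,1]$.

For these operators, [7, Theorem 3.1] gives the following statement.

**Theorem 1.1.** *Suppose that $\mathcal R(A)$ is closed and that $\{A^{-1}(Q),C\}$ and $\{\mathcal R(A),Q\}$ are boundedly regular. If $\alpha_k\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon>0$, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then $u_k\to u^*$ in each of the three variants.*

This theorem provides no rate and leaves much freedom in the parameters. That freedom can matter. For instance, if $T_k=P_S$, $\alpha_k=1$, $\lambda_{2k}=0$ and $\lambda_{2k+1}=\mu/L^2$, then the odd iterates of (1.2) are those of the gradient projection method and converge linearly. We therefore look for lower bounds which hold for all parameter sequences at once.

Fix $\varepsilon\in(0,\frac12]$. We call a sequence generated by (1.2) an *admissible run* if $\lambda_k\in[0,1/L]$ and either

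- variant (iii) is used with $\alpha_k\in[\varepsilon,2-\varepsilon]$, or
- variant (i) or (ii) is used with $\alpha_k\in[\varepsilon,1-\varepsilon]$.

Within their ranges, $\lambda_k,\alpha_k,\vartheta_k,\eta_k$ and $\sigma_k$ are arbitrary. In particular, they may be adaptive, or optimized for a given problem and a given number of steps.

Our main result, Theorem 3.1, concerns problems with a linear error bound. It shows that a nonincreasing sequence $r_k\ge0$ bounds from below the errors of all admissible runs, for some such problem and starting point, *if and only if $\sum_kr_k^2<\infty$*. The examples are three-dimensional, consist of a cone and a half-space, and satisfy $\operatorname{int}S\neq\emptyset$.

We also treat weaker regularity. Under a Hölder error bound of order $p>1$, the best rate that admissible runs can guarantee is $k^{-1/(4p-2)}$ (Example 3.3). For general cutters with a modulus of regularity $\omega$ (Definitions 2.2 and 2.3), step sizes in $[0,1/L]$ and relaxations in $[\varepsilon,2-\varepsilon]$, the best rate is $\sqrt{\delta_k}$, where $\omega(\delta_k)^2/\delta_k=1/k$ (Theorems 2.5 and 3.5). We do not settle the case in which both metric projections enter one half-space and $\sup_k\alpha_k\ge1$; see Remark 3.4.

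Upper bounds are known for related methods. Rates under linear regularity were obtained by Wang and Bertsekas [15] for incremental constraint projections and by Pang [14] for methods of Haugazeau type. Barros, Guigues, Behling and Santos [1] obtained the exponent $1/(4p-2)$ as an upper bound for Halpern iterations. Our auxiliary Theorem 2.5 uses the same kind of recursion.

As for lower bounds, those of information-based complexity [13] yield sublinear rates only when the dimension grows with $k$. Slow convergence in a fixed dimension has been proved for particular algorithms with prescribed parameter rules, for example in [3, 6, 14]. We borrow from [3] the use of an epigraph as a test set. To our knowledge, neither the square summability of the errors of (1.2) nor lower bounds valid for all admissible runs have been established before.

Section 2 contains the one-step estimates, a general upper bound and the model problem behind our examples. The main result and its companions are proved in Section 3.

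## 2 Preliminaries

We write $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$. The letters $K$ and $c$ denote positive constants which do not depend on $k$ and may change from line to line. For a sequence generated by (1.2), we put
$$e_k:=\|u_k-u^*\|^2,\qquad d_k:=d(u_k,S).$$
Taking $z=P_Su$ in (1.1), we see that
$$\langle Fu^*,u-u^*\rangle\ge-\|Fu^*\|\,d(u,S),\qquad u\in\mathcal H_1.\tag{2.1}$$

### 2.1 Cutters

An operator $T$ with a fixed point is a *cutter* if $\langle u-Tu,z-Tu\rangle\le0$ for all $u$ and all $z\in\operatorname{Fix}T$. The operators $T_k$ in (i)–(iii) are cutters with $S\subseteq\operatorname{Fix}T_k$; see the proof of [7, Theorem 3.1]. For any cutters with this property, define
$$\Delta_k(u):=\inf_{z\in S}\langle u-T_ku,u-z\rangle .$$
Then
$$\|u-T_ku\|^2\le\Delta_k(u)\le\|u-T_ku\|\,d(u,S).\tag{2.2}$$
Let $g_k:=u_k-T_ku_k$ and $\nu_k:=g_k/\|g_k\|$, with $\nu_k:=0$ if $g_k=0$. The formula for the projection onto a half-space gives
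$$u_{k+1}=w_k-\alpha_km_k\nu_k,\qquad m_k:=\big(\|g_k\|-\lambda_k\langle Fu_k,\nu_k\rangle\big)_+.\tag{2.3}$$

**Lemma 2.1.** *Let $\alpha_k\in[\varepsilon,2-\varepsilon]$ and $z\in S$. Then $\|u_{k+1}-z\|\le\|w_k-z\|$ and*
$$\|u_{k+1}-z\|^2\le\|w_k-z\|^2-\tfrac\varepsilon4\Delta_k(u_k)+\lambda_k\|Fu_k\|d_k,\tag{2.4}$$
$$\|u_{k+1}-u_k\|\le2\sqrt{\Delta_k(u_k)}+3\lambda_k\|Fu_k\|.\tag{2.5}$$
*If $\lambda_k\le\mu/L^2$, then also*
$$\|u_{k+1}-u^*\|\le(1-\mu\lambda_k/2)\|u_k-u^*\|+\lambda_k\|Fu^*\|.\tag{2.6}$$

**Proof.** Put $t:=\langle\nu_k,T_ku_k-z\rangle\ge0$. If $m_k>0$, then $\langle\nu_k,w_k-z\rangle=m_k+t$. Thus, in all cases,
$$\|w_k-z\|^2-\|u_{k+1}-z\|^2=\alpha_k(2-\alpha_k)m_k^2+2\alpha_km_kt\ge\varepsilon m_k(m_k+t)\ge0.$$
If $\|g_k\|\ge2\lambda_k\|Fu_k\|$, then $m_k\ge\|g_k\|/2$, and so $m_k(m_k+t)\ge\frac14\langle g_k,u_k-z\rangle\ge\frac14\Delta_k(u_k)$. Otherwise, (2.2) gives $\Delta_k(u_k)\le2\lambda_k\|Fu_k\|d_k$. In both cases (2.4) follows.

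Inequality (2.5) follows from (2.2) and (2.3). For (2.6), note that $\operatorname{Id}-\lambda_kF$ has Lipschitz constant at most $(1-2\mu\lambda_k+L^2\lambda_k^2)^{1/2}\le1-\mu\lambda_k/2$. ∎

### 2.2 Regular Sets and Regular Operators

**Definition 2.2.** A *modulus* is a continuous function $\omega\colon[0,\infty)\to[0,\infty)$ such that $\omega(t)/t$ is nondecreasing on $(0,\infty)$ and takes values in $(0,1]$. For $k\ge1$, we denote by $\delta_k$ the unique positive solution of $\omega(\delta)^2/\delta=1/k$.

The sequence $\{\delta_k\}$ decreases to zero. Since $k\delta_k=(\delta_k/\omega(\delta_k))^2$, we have
$$1\le k\delta_k\le(k+1)\delta_{k+1}.\tag{2.7}$$

**Definition 2.3.** Let $\rho(u):=\max\{d(u,C),\,d(Au,Q)/\|A\|\}$. The problem has an *error bound with modulus $\omega$* if on each bounded set we have $\omega(d(u,S))\le K\rho(u)$ for some $K$.

The sequence $\{T_k\}$ is *$(\omega,s)$-regular*, where $s\ge1$ is an integer, if for each bounded set there is $K$ such that
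$$\omega(d(v_0,S))\le K\max_{0\le l<s}\Big(\sqrt{\Delta_{k+l}(v_l)}+\|v_l-v_0\|\Big)$$
for all $k$ and all $v_0,\dots,v_{s-1}$ in that set.

For $\omega(t)=\min\{t,t^p\}$ we speak of a *Hölder error bound of order $p$*, and for $p=1$ of a *linear error bound*. In this case $\delta_k=k^{-1/(2p-1)}$.

**Lemma 2.4.** *Under an error bound with modulus $\omega$, each of the variants* (i)–(iii) *is $(\omega,2)$-regular. In variants* (i) *and* (ii) *we have $\Delta_k\ge c\rho^2$.*

**Proof.** Let $z\in S$ and $v:=\mathcal L_\sigma u$. We have $\langle u-P_Cu,u-z\rangle\ge d(u,C)^2$. Since $1\le\sigma\le\tau$, we also have
$$\langle u-v,u-z\rangle\ge\frac{\sigma(u)\,d(Au,Q)^2}{\|A\|^2}\ge\max\Big\{\frac{d(Au,Q)^2}{\|A\|^2},\ \|u-v\|^2\Big\}.$$
This settles (ii). It also settles (iii), because both functions in the definition of $\rho$ are $1$-Lipschitz. For (i), we use $d(u,C)\le\|u-v\|+d(v,C)$ to get
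$$\begin{aligned}2\langle u-P_Cv,u-z\rangle&\ge\|u-z\|^2-\|P_Cv-z\|^2\\&\ge\|u-z\|^2-\|v-z\|^2+d(v,C)^2\\&\ge\langle u-v,u-z\rangle+d(v,C)^2\ge\tfrac12\rho(u)^2.\qquad∎\end{aligned}$$

**Theorem 2.5.** *Let $\{T_k\}$ be an $(\omega,s)$-regular sequence of cutters with $S\subseteq\operatorname{Fix}T_k$. Let $\alpha_k\in[\varepsilon,2-\varepsilon]$, and let $\lambda_k=\Lambda/k$ for all large $k$, where $\Lambda\ge s/\mu$. Then $\|u_k-u^*\|=O(\sqrt{\delta_k})$.*

**Proof.** By (2.6), the sequences $\{u_k\}$ and $\{Fu_k\}$ are bounded. Strong monotonicity, (2.1) and (2.4) yield
$$e_{j+1}\le(1-2\mu\lambda_j)e_j-\tfrac\varepsilon4\Delta_j(u_j)+K\lambda_jd_j+K\lambda_j^2.\tag{2.8}$$
Let $k$ be large and put $E:=\sum_{j=k}^{k+s-1}\Delta_j(u_j)$. By (2.5), we have $\|u_j-u_k\|\le K(\sqrt E+1/k)$ for $k\le j<k+s$. Consequently,
$$d_j\le d_k+K(\sqrt E+1/k)\qquad\text{and}\qquad\omega(d_k)^2\le K(E+1/k^2).$$
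We sum (2.8) over these $j$ and absorb the term containing $\sqrt E/k$ by Young's inequality. This gives
$$e_{k+s}\le\Big(1-\frac{2s}k\Big)e_k+\Big[\frac{Kd_k}k-c\,\omega(d_k)^2\Big]+\frac K{k^2}.$$
Put $N:=\max\{1,K/c\}$. If $d_k\ge N\delta_k$, then $\omega(d_k)^2/d_k\ge N/k$ and the bracket is nonpositive. Otherwise it is at most $KN\delta_k/k$. In view of (2.7), there are $K_1$ and $k_0\ge2s$ such that
$$e_{k+s}\le(1-2s/k)e_k+K_1\delta_k/k,\qquad k\ge k_0.$$
Enlarge $K_1$ so that $e_k\le K_1\delta_k$ for $k_0\le k<k_0+s$. This inequality propagates, since together with (2.7) it implies
$$e_{k+s}\le K_1\delta_k(1-s/k)\le K_1\frac{k\delta_k}{k+s}\le K_1\delta_{k+s}.\qquad∎$$

### 2.3 A Model Problem

Assume that $\dim\mathcal H_1\ge3$ and choose $b\in\mathcal H_2$ with $\|A^*b\|=1$. We identify a three-dimensional subspace of $\mathcal H_1$ isometrically with $\mathbb R^3$ so that $A^*b=(0,1,0)$. The coordinates of the orthogonal projection of $u$ onto this subspace are denoted by $(x,y,z)$. In the *model problem* we take
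$$a:=(0,0,1),\qquad F:=\operatorname{Id}-a,\qquad u_0:=a.$$
Thus $L=\mu=1$ and $u^*=P_Sa$.

Let $\Omega:=\{u\in\mathbb R^3:\|u\|\le1,\ x\ge0\}$. For $\beta\in(0,1]$ and $M\ge0$, consider the convex function
$$\Phi(u):=1-z-x/\beta+M|y|.$$
We have $\Phi(a)=0$ and
$$\|u\|\ge\tfrac\beta2\,(1-\Phi(u)).\tag{2.9}$$
We shall obtain lower bounds by showing that $\Phi(u_k)$ stays below $1$ for many steps. The next lemma removes the step sizes from this task.

**Lemma 2.6.** *In the model problem, let $T_k$ be cutters with $T_k0=0$. Assume that for $u\in\Omega$, the vector $u-T_ku$ lies in $\mathbb R^3$, has a nonpositive first coordinate and a nonnegative third coordinate. Let $\lambda_k\in[0,1]$ and $\alpha_k\in[0,2]$. Then $u_k\in\Omega$ for all $k$, and there are $\alpha_k'\in[0,\alpha_k]$ and $a_k\in\Omega$ such that $u_k-\alpha_k'g_k\in\Omega$,*
$$u_{k+1}=(1-\lambda_k)(u_k-\alpha_k'g_k)+\lambda_ka_k\qquad\text{and}\qquad\Phi(a_k)\le\alpha_k\langle\nu_k,a\rangle^2+M.\tag{2.10}$$

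**Proof.** Let $u_k\in\Omega$ and write $\nu_k=(n_1,n_2,n_3)$, so that $n_1\le0\le n_3$. The cutter inequality at $0$ gives $\langle u_k,\nu_k\rangle\ge\|g_k\|$. Hence
$$m_k\le m:=(1-\lambda_k)\|g_k\|+\lambda_kn_3.$$
Choose $\alpha_k'\in[0,\alpha_k]$ with $\alpha_km_k=\alpha'_km$ and put $a_k:=a-\alpha_k'n_3\nu_k$. The identity in (2.10) is now (2.3).

Since $\alpha_k'\le2$, we have $\|u_k-\alpha_k'g_k\|\le\|u_k\|$ and $\|a_k\|\le1$. Both points have a nonnegative first coordinate. So they belong to $\Omega$, and hence so does $u_{k+1}$. Finally,
$$\Phi(a_k)=\alpha'_k\big(n_3^2+n_1n_3/\beta+M|n_2|n_3\big)\le\alpha_kn_3^2+M,$$
because $|n_2|n_3\le\frac12$. ∎

Now let $\varphi\colon\mathbb R^2\to\mathbb R$ be convex, nonincreasing in $x$ and nondecreasing in $z$, with $\varphi(0,0)=0$ and $\varphi(x,z)>0$ for $z>0$. We write its subgradients as $(-\xi,\zeta)$, where $\xi,\zeta\ge0$. Define
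$$C:=\{u\in\mathcal H_1:y\ge\varphi(x,z)\},\qquad Q:=\{v\in\mathcal H_2:\langle b,v\rangle\le0\}.\tag{2.11}$$
Then $A^{-1}(Q)=\{y\le0\}$ and $d(Au,Q)=y_+/\|b\|$. Since $0\in S\subseteq\{z\le0\}$, we have $u^*=0$. Moreover, $\tau(u)=\|A\|^2\|b\|^2$ when $y>0$. Thus $\mathcal L_\sigma$ only replaces $y$ by $y-ty_+$, for some $t\in(0,1]$.

**Lemma 2.7.** *Let $\theta_0:=\varepsilon^2/4$, $\theta\in(0,\theta_0]$, $\beta\in(0,1]$ and $h>0$. Assume that at each point $(x,z)$ with $x\ge0$ and $x^2+z^2\le1$, every subgradient of $\varphi$ satisfies $\zeta\le\theta_0$ and at least one of the following conditions:*

1. *$\xi\ge\beta(\zeta+2\theta/\varepsilon)$;*
2. *$x\ge4\beta$;*
3. *$\zeta\le\theta$ and $\varphi(x,z)\le h$.*

*Then every admissible run for the model problem with the sets (2.11) satisfies $\|u_k\|\ge\varepsilon\beta/8$ whenever $16k\theta h\le\varepsilon^2$.*

**Proof.** We use $\Phi$ with $M:=2\theta/\varepsilon\le\varepsilon/2$.

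**Step 1.** Let $u\in\Omega$, $\alpha\in[0,2-\varepsilon]$ and $W\in\{P_C,\mathcal L_\sigma\}$. We claim that $v:=u+\alpha(Wu-u)$ satisfies
$$v\in\Omega\qquad\text{and}\qquad\Phi(v)\le\max\{\Phi(u)+2Mh,\,0\}.\tag{2.12}$$
For $W=\mathcal L_\sigma$, only $y$ changes and $|y|$ does not increase. So let $W=P_C$ and $u\notin C$. Then
$$P_Cu=(\bar x,\varphi(\bar x,\bar z),\bar z)\qquad\text{and}\qquad u-P_Cu=t(-\xi,-1,\zeta),\tag{2.13}$$
where $t>0$ and $(-\xi,\zeta)\in\partial\varphi(\bar x,\bar z)$. Since $0\in C$, the vectors $P_Cu$, $u-P_Cu$ and $v$ have norm at most $1$. Hence $t\le1$ and $v\in\Omega$. As $\bar x=x+t\xi\ge0$, the hypothesis applies at $(\bar x,\bar z)$. We have
$$\Phi(v)-\Phi(u)=\alpha t(\zeta-\xi/\beta)+M(|y+\alpha t|-|y|).$$

*Case 1.* If condition 1 holds, then this difference is at most $\alpha t(\zeta-\xi/\beta+M)\le0$.

*Case 2.* If condition 1 fails and $\bar x\ge4\beta$, then $\xi\le\beta(\theta_0+M)\le\beta$, so $x\ge3\beta$. Therefore $\Phi(v)\le2-3+M<0$.

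*Case 3.* If condition 3 holds, then $y\le h-t$. Consequently,
$$y+\alpha t\le-y+2h-(2-\alpha)t\qquad\text{and}\qquad-(y+\alpha t)\le|y|-\alpha t.$$
Since $\min\{\alpha,2-\alpha\}\ge\varepsilon\alpha/2$, we obtain
$$\Phi(v)-\Phi(u)\le\alpha t\theta+M(2h-\varepsilon\alpha t/2)=2Mh.$$
This proves (2.12).

**Step 2.** By (2.13) and the form of $\mathcal L_\sigma$, Lemma 2.6 applies to all three variants.

In variant (iii), the point $v=u_k-\alpha_k'g_k$ is of the form considered in Step 1. Moreover, $0\le\langle\nu_k,a\rangle\le\theta_0$ by (2.13), so $\alpha_k\langle\nu_k,a\rangle^2\le2\theta_0^2\le1-\varepsilon$.

In variants (i) and (ii), we have $\alpha_k'\vartheta_k\le1$. So $v=u_k-\alpha_k'g_k$ is a convex combination of $u_k$, $P_Cu_k$, $\mathcal L_{\sigma_k}u_k$ and $P_C\mathcal L_{\sigma_k}u_k$. Since $\mathcal L_{\sigma_k}$ does not increase $\Phi$, all these points satisfy (2.12) with $u=u_k$, and hence so does $v$. Here $\alpha_k\langle\nu_k,a\rangle^2\le\alpha_k\le1-\varepsilon$.

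Thus $\Phi(a_k)\le1-\varepsilon/2$ in all variants. By (2.10) and convexity,
$$\Phi(u_{k+1})\le\max\{\Phi(u_k)+2Mh,\ 1-\varepsilon/2\}.$$
It follows that $\Phi(u_k)\le1-\varepsilon/2+4k\theta h/\varepsilon\le1-\varepsilon/4$ for the stated values of $k$. It remains to apply (2.9). ∎

## 3 Main Result

**Theorem 3.1.**

**(a)** *Assume that the problem has a linear error bound. Let $T_k:=\frac12(P_C+\mathcal L_1)$ and $\alpha_k:=\frac12$, and let $\lambda_k=\Lambda/k$ for all large $k$, where $\Lambda\ge8/\mu$. Then, for every starting point,*
$$\sum_{k=0}^\infty\|u_k-u^*\|^2<\infty.$$

**(b)** *Let $\dim\mathcal H_1\ge3$, let $A\ne0$ and let $\varepsilon\in(0,\frac12]$. Let $\{r_k\}_{k=1}^\infty$ be nonnegative, nonincreasing and square summable. Then there are a closed convex cone $C$, a closed half-space $Q$ and a point $a$ with the following properties. The set $S$ has nonempty interior, a linear error bound holds, and every admissible run for $F=\operatorname{Id}-a$ starting at $u_0=a$ satisfies*
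$$\|u_k-u^*\|\ge r_k\qquad\text{for all }k\ge1.$$

*Consequently, a nonnegative nonincreasing sequence bounds from below the errors of all admissible runs, for some problem with a linear error bound and some starting point, if and only if it is square summable.*

**Proof.** The last assertion follows from (a) and (b), since the run in (a) is admissible when $\lambda_0:=0$ and $\lambda_k:=\min\{1/L,\Lambda/k\}$. We prove (a) in Steps 1–5 by showing that the method is a small perturbation of a preconditioned penalty iteration. There, $k$ is always assumed to be sufficiently large. Part (b) is proved in Step 6.

**Step 1.** If $Fu^*=0$, then (2.6) gives $\|u_k-u^*\|=O(k^{-4})$. We may thus assume that $Fu^*\ne0$. Define $B\colon\mathcal H_1\to\mathcal H_1\times\mathcal H_2$, $D$ and $f$ by
$$Bu:=\frac1{\sqrt2}\Big(u,\frac{Au}{\|A\|}\Big),\qquad D:=\frac1{\sqrt2}\Big(C\times\frac Q{\|A\|}\Big),\qquad f(u):=\frac12d(Bu,D)^2.$$
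Then $\nabla f=B^*(\operatorname{Id}-P_D)B=\operatorname{Id}-T_k$. This operator is firmly nonexpansive because $\|B\|\le1$. On bounded sets we have
$$d(Bu,D)\le d(u,S)\le K\,d(Bu,D).\tag{3.1}$$

Lemma 2.4 and Theorem 2.5 show that $e_k=O(1/k)$ and $\Delta_k(u_k)\ge c\,d_k^2$. Applying (2.4) with $z=P_Su_k$, followed by Young's inequality, we get $d_{k+1}^2\le(1-c)d_k^2+K/k^2$ for some $c\in(0,1)$. Therefore
$$e_k=O(1/k)\qquad\text{and}\qquad f(u_k)\le d_k^2/2=O(1/k^2).\tag{3.2}$$

**Step 2.** Let $q_k:=\lambda_kFu_k+g_k$. We show that
$$\sum_{i\ge k}i\|q_i\|^2=O(1/k).\tag{3.3}$$

By (2.3), we have $h_k:=u_{k+1}-u_k=-q_k+(\|g_k\|-m_k/2)\nu_k$. If $m_k>0$, then the coefficient of $\nu_k$ equals $\frac12\langle q_k,\nu_k\rangle$. If $m_k=0$, then $\langle q_k,\nu_k\rangle\ge2\|g_k\|$. Thus
$$h_k=-q_k+c_k\langle q_k,\nu_k\rangle\nu_k,\qquad c_k\in[0,\tfrac12],\tag{3.4}$$
where $c_k=\frac12$ whenever $\langle Fu_k,g_k\rangle<0$. In particular,
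$$\langle q_k,h_k\rangle\le-\|h_k\|^2\qquad\text{and}\qquad\|h_k\|\ge\|q_k\|/2.$$

Set $V_k:=kf(u_k)+\Lambda\langle Fu^*,u_k-u^*\rangle$. By (3.2), $V_k\to0$. Since $\nabla f$ is $1$-Lipschitz, (3.2) also gives
$$\begin{aligned}V_{k+1}-V_k&\le f(u_{k+1})+k\big(\langle g_k+\lambda_kFu^*,h_k\rangle+\tfrac12\|h_k\|^2\big)\\&\le f(u_{k+1})+k\big(-\tfrac12\|h_k\|^2+L\lambda_k\sqrt{e_k}\,\|h_k\|\big)\\&\le f(u_{k+1})-\tfrac k4\|h_k\|^2+kL^2\lambda_k^2e_k\\&\le-\tfrac k{16}\|q_k\|^2+K/k^2.\end{aligned}\tag{3.5}$$

On the other hand, Lemma 2.1 and the monotonicity of $F$ yield
$$2\lambda_j\langle Fu^*,u_j-u^*\rangle\le e_j-e_{j+1}+K/j^2.$$
Over the range $k\le j<2k$, the right-hand sides add up to at most $K/k$, whereas $\sum\lambda_j\ge\Lambda/2$. Hence $\langle Fu^*,u_j-u^*\rangle\le K/k$ for some $j$ in this range, and for this index $V_j\le K/k$. Summing (3.5) from $j$ to infinity, we obtain $\sum_{i\ge2k}i\|q_i\|^2\le K/k$. This proves (3.3).

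**Step 3.** We now replace $\nu_k$ in (3.4) by the fixed vector $n:=-Fu^*/\|Fu^*\|$. Put $\Gamma v:=v-\frac12\langle v,n\rangle n$. We claim that
$$u_{k+1}=u_k-\Gamma q_k+\xi_k,\qquad\text{where}\quad\sum_{i\ge k}\|\xi_i\|=O(1/k).\tag{3.6}$$

By (3.4), $\xi_k=c_k\langle q_k,\nu_k\rangle\nu_k-\frac12\langle q_k,n\rangle n$, so that $\|\xi_k\|\le\|q_k\|$. Both $g_k/\lambda_k$ and $-Fu_k$ lie within the distance
$$\chi_k:=\|q_k\|/\lambda_k+L\sqrt{e_k}$$
of $-Fu^*$. If $\chi_k<\|Fu^*\|/2$, then each of them makes an angle smaller than $\pi/6$ with $n$. In this case $\langle Fu_k,g_k\rangle<0$, so $c_k=\frac12$ and
$$\|\xi_k\|\le\|\nu_k-n\|\,\|q_k\|\le2\chi_k\|q_k\|/\|Fu^*\|.$$
If $\chi_k\ge\|Fu^*\|/2$, then the last bound on $\|\xi_k\|$ follows from $\|\xi_k\|\le\|q_k\|$. By (3.2), we conclude that
$$\|\xi_k\|\le K\big(k\|q_k\|^2+\|q_k\|/\sqrt k\big)\le K\big(k\|q_k\|^2+1/k^2\big).$$
Thus (3.6) follows from (3.3).

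**Step 4.** Let $v_k$ be the unique zero of the strongly monotone and Lipschitz continuous operator $\lambda_kF+\nabla f$. We show that
$$v_k\to u^*\qquad\text{and}\qquad\sum_kb_k^2<\infty,\quad\text{where }b_k:=k\|v_{k+1}-v_k\|.\tag{3.7}$$
Comparing an iteration with such a path is a classical device [11]. The computation below is of the kind used for Yosida approximations [5].

Put $y_k:=(Bv_k-P_DBv_k)/\lambda_k$. Then $Fv_k=-B^*y_k$, and $y_k$ is normal to $D$ at $Bv_k-\lambda_ky_k$. Since $Bu^*\in D$, we get $\lambda_k\|y_k\|^2\le-\langle Fv_k,v_k-u^*\rangle$. By strong monotonicity and (2.1),
$$\mu\|v_k-u^*\|^2+\lambda_k\|y_k\|^2\le\|Fu^*\|\,d(v_k,S).$$
This shows that $\{v_k\}$ is bounded. By (3.1), the right-hand side is then at most $K\lambda_k\|y_k\|$. Hence $\{y_k\}$ is bounded and $v_k\to u^*$.

The monotonicity of the normal cone of $D$ now gives
$$\begin{aligned}\mu\|v_k-v_{k+1}\|^2&\le-\langle y_k-y_{k+1},Bv_k-Bv_{k+1}\rangle\\&\le-\langle y_k-y_{k+1},\lambda_ky_k-\lambda_{k+1}y_{k+1}\rangle\\&=\tfrac{\lambda_k-\lambda_{k+1}}2\big(\|y_{k+1}\|^2-\|y_k\|^2\big)-\tfrac{\lambda_k+\lambda_{k+1}}2\|y_k-y_{k+1}\|^2.\end{aligned}$$
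Therefore $\|y_k\|$ is nondecreasing and $b_k^2\le\frac\Lambda{2\mu}(\|y_{k+1}\|^2-\|y_k\|^2)$. Summation yields (3.7).

**Step 5.** Consider the norm $|v|:=\langle\Gamma^{-1}v,v\rangle^{1/2}$, for which $\|v\|\le|v|\le\sqrt2\|v\|$. Let $v:=u_k-v_k$ and $\gamma:=\nabla f(u_k)-\nabla f(v_k)$. Then $q_k=\lambda_k(Fu_k-Fv_k)+\gamma$ and $\langle\gamma,v\rangle\ge\|\gamma\|^2$. Hence
$$\begin{aligned}|v-\Gamma q_k|^2&=|v|^2-2\langle q_k,v\rangle+\langle\Gamma q_k,q_k\rangle\\&\le|v|^2-2\mu\lambda_k\|v\|^2-2\|\gamma\|^2+2\|\gamma\|^2+2L^2\lambda_k^2\|v\|^2\\&\le(1-\mu\lambda_k/2)|v|^2\le(1-2/k)^2|v|^2.\end{aligned}$$
By (3.6), the numbers $t_k:=|u_k-v_k|$ satisfy $t_{k+1}\le(1-2/k)t_k+\sqrt2(b_k/k+\|\xi_k\|)$ for $k\ge k_0$, say. It follows that
$$k(k-1)t_{k+1}\le(k-1)(k-2)t_k+\sqrt2\big(kb_k+k^2\|\xi_k\|\big).$$
Set $b_j:=0$ and $\xi_j:=0$ for $j<k_0$. By (3.6),
$$\sum_{j\le k}j^2\|\xi_j\|\le\sum_{i=1}^k2i\sum_{j\ge i}\|\xi_j\|=O(k).$$
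Summing the recursion and using (3.7), we arrive at
$$t_{k+1}\le\frac Kk+\frac Kk\sum_{j\le k}b_j\qquad\text{and}\qquad\|v_k-u^*\|\le\sum_{j\ge k}\frac{b_j}j.$$
Hardy's inequality [12, Theorem 326] states that the operator $\{b_k\}\mapsto\{k^{-1}\sum_{j\le k}b_j\}$ is bounded on $\ell^2$. So is its adjoint, which is $\{b_k\}\mapsto\{\sum_{j\ge k}b_j/j\}$. Both $\{t_k\}$ and $\{\|v_k-u^*\|\}$ are therefore square summable, and (a) follows.

**Step 6.** We turn to (b). Both sets will be cones, so multiplying $a$ by a positive number multiplies all admissible runs by that number. We may therefore assume that $\sum_kr_k^2\le\frac12$, and it suffices to prove that $\|u_k\|\ge\varepsilon^2r_k/96$ in the model problem.

For $j\ge1$, let $N_j:=1+\#\{k:r_k>2^{-j}\}$. Changing the order of summation gives
$$\sum_{j\ge1}4^{-j}N_j\le\frac13+\frac43\sum_kr_k^2\le1.\tag{3.8}$$
Define $C$ and $Q$ by (2.11) with
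$$\varphi(x,z):=\frac{\theta_0}2\Big(z+\sum_{j\ge1}2^{-j}\big(2^{-j}N_jz-x\big)_+\Big).$$
By (3.8), this function is finite. It is positively homogeneous and has the properties required in Section 2.3. Moreover, all its subgradients satisfy $\zeta\le\theta_0$, and $\varphi(x,z)\le\theta_0z_+$ for $x\ge0$.

The point $(0,-\theta_0/4,-1)$ is interior to $S$. For two closed convex sets with a common interior point, the distance to their intersection is, on bounded sets, at most a constant times the larger of the two distances [2]. Since $d(u,A^{-1}(Q))=\|b\|\,d(Au,Q)$, a linear error bound holds.

Fix $j$. We verify the hypothesis of Lemma 2.7 with
$$\theta:=\theta_0,\qquad\beta:=\varepsilon2^{-j}/6,\qquad h:=\theta_0/N_j.$$
It is enough to consider $0\le x<4\beta$. If $2^{-j}N_jz>x$, then the $j$-th term of the sum is active. The other terms are nonincreasing in $x$, so
$$\xi\ge\theta_02^{-j}/2=3\beta\theta_0/\varepsilon\ge\beta(\zeta+2\theta/\varepsilon),$$
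which is condition 1. Otherwise $z\le2^jx/N_j\le1/N_j$, and condition 3 holds.

Since $16k\theta h=\varepsilon^4k/N_j$, the lemma yields $\|u_k\|\ge\varepsilon^22^{-j}/48$ for all $k\le N_j$. Given $k$ with $r_k>0$, choose $j\ge1$ such that $2^{-j}<r_k\le2^{1-j}$. The monotonicity of $\{r_k\}$ implies that $k\le N_j$. Hence $\|u_k\|\ge\varepsilon^2r_k/96$. ∎

**Remark 3.2.** For example, $r_k=k^{-1/2}/\log(k+1)$ is a lower bound for all admissible runs on a suitable problem with $\operatorname{int}S\ne\emptyset$. The slightly larger sequence $(k\log(k+1))^{-1/2}$ is not such a lower bound on any problem with a linear error bound. Part (b) applies, in particular, to the admissible runs described in part (a).

Under a Hölder error bound of order $p>1$, no summability condition appears and the rate in Theorem 2.5 is attained exactly.

**Example 3.3.** *Let $\dim\mathcal H_1\ge3$, $A\ne0$, $\varepsilon\in(0,\frac12]$ and $p>1$. There are sets $C$ and $Q$ with a Hölder error bound of order $p$, and a constant $c>0$, such that every admissible run for the model problem satisfies*
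$$\|u_k-u^*\|\ge c\,k^{-1/(4p-2)}\qquad\text{for all }k\ge1.$$

**Proof.** Let $\kappa:=\theta_0/\big(p+\frac1{2p-2}\big)$ and use (2.11) with
$$\varphi(x,z):=\kappa\Big(x_-+z_+^p+\int_0^1t^{2p-3}(z-tx-t^2)_+\,dt\Big).$$
This function has the properties required in Section 2.3, and $S=\{x\ge0,\ y=0,\ z\le0\}$. On bounded sets $\varphi$ is Lipschitz continuous, so $\varphi(x,z)-y\le K\rho(u)$ and $y\le K\rho(u)$. Since $\varphi\ge\kappa(x_-+z_+^p)$, each of $x_-$, $|y|$ and $z_+^p$ is at most $K\rho(u)$. This gives the error bound.

Let $x\ge0$ and $x^2+z^2\le1$. The inequality $z-tx-t^2\ge0$ requires $t\le\sqrt{z_+}$. Hence
$$\zeta\le\theta_0z_+^{p-1}\qquad\text{and}\qquad\varphi(x,z)\le\theta_0z_+^p.$$
If $z>0$ and $x\le\sqrt z$, then $z-tx-t^2\ge z/4$ for $0\le t\le\sqrt z/2$. In this case
$$\xi\ge\kappa\int_0^{\sqrt z/2}t^{2p-2}\,dt=\kappa'z^{p-1/2},\qquad\kappa':=\frac{\kappa\,2^{1-2p}}{2p-1}.$$

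Let $R:=\max\{4,\,3\theta_0/(\varepsilon\kappa')\}$. Fix $k\ge1$ and put
$$\delta:=k^{-1/(2p-1)},\qquad\beta:=\sqrt\delta/R,\qquad\theta:=\theta_0\delta^{p-1},\qquad h:=\theta_0\delta^p.$$
If $z\le\delta$, then condition 3 of Lemma 2.7 holds. If $z>\delta$ and $x<4\beta$, then $x\le\sqrt z$ and
$$\xi\ge\kappa'R\beta z^{p-1}\ge3\beta\theta_0z^{p-1}/\varepsilon\ge\beta(\zeta+2\theta/\varepsilon),$$
so condition 1 holds. Finally, $16k\theta h=\varepsilon^4\le\varepsilon^2$. The lemma gives $\|u_k\|\ge\varepsilon\sqrt\delta/(8R)$. ∎

**Remark 3.4.** The proof of Lemma 2.7 needs $\alpha_k\le1-\varepsilon$ only at steps in which both constraints enter $T_k$. Suppose that, in the multiple-set setting of [7], we take $C_1=C$, $C_2=\mathcal H_1$, $Q_1=\mathcal H_2$, $Q_2=Q$ and use the pairs $(C_1,Q_1)$ and $(C_2,Q_2)$ in turn. Then each step involves one constraint, and the argument given for variant (iii) applies. With this control, the lower bounds of Theorem 3.1(b) and Example 3.3 hold for the product and simultaneous variants with all $\alpha_k\in[\varepsilon,2-\varepsilon]$. We do not know the best rate when both metric projections are used at every step and $\sup_k\alpha_k\ge1$.

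The framework of [7] also permits general cutters in place of metric projections. For these we obtain a matching lower bound for every modulus and all relaxations in $[0,2]$.

**Theorem 3.5.** *Let $\omega$ be a modulus and let $S:=\{(x,y,z)\in\mathbb R^3:x\ge0,\ y=0,\ z\le0\}$. There is a cutter $U\colon\mathbb R^3\to\mathbb R^3$ with $\operatorname{Fix}U=S$ and $\|Uu-u\|\ge\omega(d(u,S))/8$ for all $u$, which has the following property. If $T_k=\operatorname{Id}+\vartheta_k(U-\operatorname{Id})$ with arbitrary $\vartheta_k,\lambda_k\in[0,1]$ and $\alpha_k\in[0,2]$, then the iterates (1.2) for the model problem satisfy*
$$\|u_k-u^*\|\ge\tfrac1{40}\min\{1,\sqrt{\delta_k}\}\qquad\text{for all }k\ge1.$$

**Proof.** **Step 1.** We define $U$ to be the identity on $S$. For $u\notin S$, put
$$d:=d(u,S),\qquad\ell:=\frac{\omega(d)}8\le\frac d8,\qquad\theta:=\frac{\omega(d)}{2d}\le\frac12.$$
If $\max\{x_-,|y|\}\ge\ell$, then we set $Uu:=(x_+,0,z)$. This is the projection of $u$ onto a convex superset of $S$.

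Otherwise $z\ge3d/4$. Let $\psi:=\min\{1,\sqrt d\}$ if $x\le\sqrt d/4$, and $\psi:=0$ if not. We set
$$n:=(-\theta\psi,\pm1,\theta),\qquad Uu:=u-\ell\,n/\|n\|,$$
where the plus sign is taken exactly when $y\ge0$. Then $1\le\|n\|\le2$, $\langle n,v\rangle\le0$ for all $v\in S$, and
$$\langle n,u\rangle\ge\theta(z-\psi x)\ge\theta d/2=2\ell\ge\ell\|n\|.$$
So in both cases $\langle u-Uu,v-Uu\rangle\le0$ for $v\in S$, and $\|Uu-u\|\ge\ell$. This proves the stated properties of $U$.

**Step 2.** We have $u^*=0$, and Lemma 2.6 applies. Fix $k\ge1$ and use $\Phi$ with $M:=0$ and $\beta:=\frac18\min\{1,\sqrt{\delta_k}\}$. Since $\theta\le\frac12$, we have $\langle\nu_j,a\rangle^2\le\frac15$. Hence $\Phi(a_j)\le\frac25$ for all $j$.

Let $u\in\Omega\setminus S$, $\alpha\in[0,2]$ and $v:=u+\alpha(Uu-u)$. Then $v\in\Omega$ and $d\le1$. In the first case of the definition of $U$, we have $\Phi(v)=\Phi(u)$. In the second case,
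$$\Phi(v)-\Phi(u)=\frac{\alpha\ell\theta}{\|n\|}\Big(1-\frac\psi\beta\Big).$$
If $d\le\delta_k$, then this is at most $\omega(d)^2/(8d)\le1/(8k)$. If $d>\delta_k$, then $\sqrt d>8\beta$. In this situation either $\psi=\sqrt d$ and the difference is nonpositive, or $x>2\beta$ and $\Phi(v)\le0$.

By (2.10) and induction, $\Phi(u_j)\le\frac25+\frac j{8k}$ for all $j$. Thus $\Phi(u_k)\le\frac{21}{40}$, and (2.9) gives $\|u_k\|\ge\beta/5$. ∎

**Remark 3.6.** The constant sequence $T_k=U$ is $(\omega,1)$-regular by (2.2). So Theorem 2.5 is sharp for every modulus. For $\omega(t)=t$ the errors are at least $1/(40\sqrt k)$, which shows that Theorem 3.1(a) does not extend to general linearly regular cutters.

All three variants of [7, Theorem 3.1] produce operators of the form used in Theorem 3.5 when, in the notation of that paper, $C=S$, $\mathcal U_k=U$, $A=\mathcal V_k=\operatorname{Id}$ and $Q=\mathbb R^3$. The regularity hypotheses of that theorem then hold. Moreover, $\delta_k$ can tend to zero arbitrarily slowly. Indeed, given $1\ge t_1>t_2>\cdots\to0$, interpolating the values $\omega(t_k)/t_k:=k^{-1/2}$ yields a modulus with $\delta_k\ge t_k$. Hence those hypotheses alone imply no rate of convergence, even in $\mathbb R^3$ and with the best possible step sizes in $[0,1/L]$.
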